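# Message Interception is Complete: Optimal Certificates among All Randomized Smoothing Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-interception smoothing certifies Graph Neural Networks (GNNs) against adversaries that rewrite all features of the nodes they control. Its guarantee looks crude next to Neyman-Pearson certificates, and Scholten et al. (2022) asked for stronger gray-box certificates. We prove that no smoothing scheme that works for every feature map can provide them. Take any such scheme, with noise that may be correlated, input-dependent, graph-dependent and tuned, and any certificate for its majority vote that is computed from samples. Then an interception scheme with correlated masks certifies the same predictions against the same sets of nodes. There is no loss in radius, and the loss in margin is $\varepsilon$ once nodes carry $O(\log(n/\varepsilon))$ feature bits. The interception distribution is the Efron-Stein spectrum of the square root of an averaged smoothing kernel. For additive noise we prove a version for fixed feature distributions, with a sharp error rate. As consequences, the bounded radius of interception certificates extends to all these schemes, and each of them is matched by a deterministic vote of polynomial size.

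## 1 Introduction

Randomized smoothing separates the defense from the model. The defender fixes a random transformation of the input, trains a base classifier on the transformed data, and predicts by majority vote. The certificate never inspects the learned weights, so its strength depends on choosing the right transformation.

For adversaries that control entire nodes of a graph, Scholten et al. (2022) proposed deleting edges and masking nodes at random. If messages from the attacked nodes reach the target with probability $\Delta$, a prediction is certified when its vote gap exceeds $2\Delta$. Nothing is certified once $\Delta\ge 1/2$. They contrast this ceiling with Neyman-Pearson certificates, whose radius can be unbounded, and leave stronger gray-box certificates and efficient derandomization open.

Can another smoothing distribution do better? One could flip feature bits, add correlated noise, mix features across nodes, or adapt the noise to the input. Existing tightness results cannot decide between these options, because each concerns one fixed distribution.

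We answer the question for all of them at once. To every smoothing scheme we attach a random set of nodes that the scheme effectively *hears*. If the scheme does not know how features encode their meaning, its output can be simulated from these nodes alone. Moreover, every sound certificate must give up the votes in which an attacked node was heard. The scheme therefore certifies no more than interception does.

Our contributions are:

- **An optimality theorem.** Interception matches every sample-based certificate for every smoothing scheme that works across a rich class of feature maps, for all sets of attacked nodes simultaneously (Theorem 1). In polynomial dimension, linear feature maps are rich enough.
- **A version for fixed features.** On features with small Fourier coefficients, arbitrarily correlated additive noise is simulated by interception, with an error bound that is sharp up to a constant (Theorem 2).
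- **Limits of smoothing.** We derive a ceiling on the certifiable radius and a derandomization that apply to all schemes covered by Theorem 1 (Section 6).

## 2 Preliminaries and Background

**Threat model.** Fix a graph with nodes $[n]$ and a target node. Node $i$ has features $x_i$ in a finite set $\mathcal X$, for example $\{0,1\}^d$. An adversary who controls $S\subseteq[n]$ can produce any input in
$$B_S(x)=\{x'\in\mathcal X^n : x'_i=x_i \text{ for all } i\notin S\}.$$

**Randomized smoothing.** A *smoothing scheme* is any Markov kernel $M$ from $\mathcal X^n$ to a measurable space $\mathcal Y$. We write $M(y\mid x)$ for its density with respect to a dominating measure, and $\int$ for integration over $y$. A base classifier $h$ maps $\mathcal Y$ to distributions on $C$ classes. The smoothed classifier predicts the most likely class, and its vote gaps are
$$\operatorname{gap}_{c,c'}(h,x)=\int \big(h_c(y)-h_{c'}(y)\big)M(y\mid x).$$

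This definition includes structural gray-box knowledge. If $h$ is known to depend only on a fixed function of $y$, such as the part of the sampled graph that reaches the target, we make that function part of $M$.

**Certificates.** We describe certificates by the base classifiers for which they must be valid.

**Definition 1.** The pair $(M,h)$ has a *sample certificate* for class $c$ at $x$ against $S$, with margin $\mu$ and precision $\varepsilon$, if
$$\operatorname{gap}_{c,c'}(h',x')\ge\mu\qquad\text{for all } c'\ne c \text{ and } x'\in B_S(x)$$
holds for every $h'$ that differs from $h$ on a set of $M(\cdot\mid x)$-probability at most $\varepsilon$. It has a *probability certificate* if this holds for every $h'$ whose class probabilities at $x$ are within total variation distance $\varepsilon$ of those of $h$.

Probability certificates are what the Neyman-Pearson lemma yields from confidence intervals (Cohen et al., 2019; Lee et al., 2019). Sample certificates allow any other use of the samples. Indeed, $t$ samples $(y,h(y))$ cannot distinguish $h$ from such an $h'$ with advantage above $t\varepsilon$. So if a procedure has error probability $\alpha$ and issues a guarantee with probability above $\alpha+t\varepsilon$, then $(M,h)$ has the corresponding sample certificate.

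**Tasks and feature maps.** The label depends on what the features mean. We model this by a *feature map* $g:\mathcal X\to\Sigma$ into a finite set of *contents*, such as the topic of a document. A *task* $\mathcal T$ is a set of triples $(s,c,S)$ with $s\in\Sigma^n$. Each triple requires that inputs with contents $s$ be certified as class $c$ against $S$. This covers radii, distance-dependent budgets and input-dependent requirements.

We say that $M$ *solves* $\mathcal T$ *under* $g$ if there is an $h$ that has the required certificate for every $(s,c,S)\in\mathcal T$, at every $x$ with $g(x_i)=s_i$ for all $i$. The base classifier may depend arbitrarily on $g$.

**Message interception.** An *interception scheme* $(\pi,f)$ draws a set $R\subseteq[n]$ of heard nodes from a distribution $\pi$, independently of the features. It then votes according to a class distribution $f(R,s_R)$. In Scholten et al. (2022), $R$ consists of the unmasked nodes that still reach the target after edge deletion. We allow every $\pi$. Let $\Delta(S)=\pi(R\cap S\ne\emptyset)$, and define
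$$\operatorname{mar}_{\rm prob}(s,c,S)=\min_{c'\neq c}\mathbb E[f_c-f_{c'}]-2\Delta(S),$$
$$\operatorname{mar}_{\rm samp}(s,c,S)=\min_{c'\neq c}\mathbb E\big[(f_c-f_{c'})\mathbf 1_{R\cap S=\emptyset}\big]-\Delta(S).$$
The condition $\operatorname{mar}_{\rm prob}>0$ is the certificate of Scholten et al. The second margin refines it by recording which votes heard $S$.

**Proposition 1.** *If $\operatorname{mar}_{\rm samp}\ge\mu$ on $\mathcal T$, then the kernel $x\mapsto(R,x_R)$ solves $\mathcal T$ under every feature map, with sample certificates of margin $\mu-2\varepsilon$ and precision $\varepsilon$. The same holds for $\operatorname{mar}_{\rm prob}$ and probability certificates.*

*Proof.* Use $h(R,x_R)=f(R,(g(x_i))_{i\in R})$. Passing to $h'$ changes the relevant expectation by at most $2\varepsilon$. An attack on $S$ changes the sample only when $R\cap S\neq\emptyset$. $\square$

## 3 The Interception Distribution of a Smoothing Scheme

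We first need to say which nodes a general kernel hears. We do this by decomposing its square root.

Let $\nu=\bigotimes_i\nu_i$ be a product distribution on a finite set $\Omega=\prod_i\Omega_i$, and let $E_i^\nu$ average over coordinate $i$. The Efron-Stein projections
$$\Pi_R^\nu=\prod_{i\in R}(I-E^\nu_i)\prod_{i\notin R}E^\nu_i$$
are mutually orthogonal in $L^2(\nu)$ and sum to the identity (O'Donnell, 2014, Chapter 8). Their sum over all $R$ disjoint from $S$ is $\prod_{i\in S}E_i^\nu$. Hence every $u:\Omega\to\mathbb R$ satisfies
$$\sum_{R\cap S=\emptyset}\|\Pi_R^\nu u\|_\nu^2=\mathbb E\,[u(b)u(b')],\tag{1}$$
where $b\sim\nu$ and $b'$ is obtained from $b$ by resampling the coordinates in $S$.

**Definition 2.** Let $M$ be a kernel on $\Omega$ and $\lambda$ a product distribution on $\Omega$. Put $\psi(b,y)=\sqrt{M(y\mid b)}$ and $\psi_R(\cdot,y)=\Pi^\lambda_R\psi(\cdot,y)$. The *interception distribution* of $M$ is
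$$\pi(R)=\int\|\psi_R(\cdot,y)\|_\lambda^2 .$$

By (1), $\pi$ is a probability distribution, and
$$\Delta(S)=1-\mathbb E\int\sqrt{M(y\mid b)M(y\mid b')}\ \le\ \mathbb E\ \mathrm{TV}\big(M(\cdot\mid b),M(\cdot\mid b')\big).\tag{2}$$
So $\pi$ hears $S$ with probability at most the total variation that an attack on $S$ can cause.

The function $\psi_R$ depends only on the coordinates in $R$. We would therefore like to replace $M=(\sum_R\psi_R)^2$ by the mixture $\sum_R\psi_R^2$. The cross terms can be large at a single input. The next lemma shows that they nearly vanish on average over an input distribution about which $M$ knows little.

Call a random distribution $\nu_i$ on $\Omega_i$ *$\kappa$-diffuse* if $\mathbb E\nu_i=\lambda_i$ and
$$\mathbb E\,(\nu_i[u])^2\le\kappa\,\lambda_i[u^2]\qquad\text{whenever }\lambda_i[u]=0,$$
where $\nu_i[u]$ is the mean of $u$ under $\nu_i$. For example, the empirical distribution of $K$ independent draws from $\lambda_i$ is $1/K$-diffuse.

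**Lemma 1.** *Let $\nu_1,\dots,\nu_n$ be independent and $\kappa$-diffuse, and let $\nu$ be their product. Put $p(R,y)=\|\Pi^\nu_R\psi(\cdot,y)\|_\nu^2$ and $\tilde p(R,y)=\|\psi_R(\cdot,y)\|_\nu^2$. Then*
$$\mathbb E\sum_R\int|p(R,y)-\tilde p(R,y)|\ \le\ 2\sqrt{2\kappa\,\mathbb E_\pi|R|}.$$

Proof in Appendix A. Here $\sum_Rp(R,\cdot)$ is the true output density on inputs drawn from $\nu$, while $\tilde p(R,\cdot)$ depends only on the $\nu_i$ with $i\in R$.

## 4 Provable Optimality of Interception Certificates

Interception works equally well under every feature map. We compare it with all schemes that work across some sufficiently expressive class of feature maps.

A class $\mathcal G$ of feature maps is *$N$-rich* if there is a distribution $\lambda_0$ on $\mathcal X$ with the following property. With probability at least $1/2$ over $N$ independent draws from $\lambda_0$, every assignment of contents to these draws is realized by some $g\in\mathcal G$. For $\mathcal X=\{0,1\}^d$ and uniform $\lambda_0$ we have two examples:

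- The class of all maps is $N$-rich if $d\ge2\log_2N$, since the draws are distinct with probability at least $1/2$.
- The class of linear classifiers $g(x)=\arg\max_\sigma\langle w_\sigma,x\rangle$ is $N$-rich if $d>N$, since the draws are linearly independent with probability at least $1-2^{N-d}$.

We also allow the smoothing scheme to be tuned to $g$ through $B$ bits of parameters.

**Theorem 1 (Interception is complete).** *Let $\varepsilon\in(0,1)$, let $\mathcal M$ be any family of at most $2^B$ smoothing schemes, and let $\mathcal G$ be $N$-rich for*
$$N=4(B+1)\,|\Sigma|\,n^3\,\lceil20/\varepsilon\rceil^{11}.$$
*Suppose that for every $g\in\mathcal G$, some $M\in\mathcal M$ solves the task $\mathcal T$ under $g$ with margin $\mu$ and precision $\varepsilon$.*

1. *If these are sample certificates, some interception scheme has $\operatorname{mar}_{\rm samp}\ge\mu-\varepsilon$ on all of $\mathcal T$.*
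2. *If they are probability certificates, some interception scheme has $\operatorname{mar}_{\rm prob}\ge\mu-\varepsilon$ on all of $\mathcal T$.*

Together with Proposition 1, the best margin of any such family equals the best margin of interception up to $2\varepsilon$. In particular, the rule "gap $>2\Delta$" with the right $\pi$ is as strong as the Neyman-Pearson certificate of any such scheme. For the class of all feature maps, $d=O(\log(n|\Sigma|(B+1)/\varepsilon))$ bits per node suffice. The number of samples and the size of the tuned scheme may thus be as large as $2^{\Omega(d)}$.

*Proof sketch* (proof in Appendix B). We represent each content by $K$ random *bundles* of $K$ random feature vectors, and pick a feature map consistent with this codebook. The two levels do different jobs.

Averaging within bundles removes weak leakage. After this step, the only substantial dependence of the output on the nodes in $S$ comes from outputs with a very large likelihood ratio. When an attacked input produces such outputs, they almost never appear among the clean samples. A sound certificate must concede them to the adversary. By (2), their probability bounds $\Delta(S)$ up to a small error.

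Averaging across bundles makes the input distribution $1/K$-diffuse. By Lemma 1, we can then simulate the codebook and the smoothed sample together from the contents $s_R$ alone. The interception classifier runs this simulation and applies the original base classifier to the result. $\square$

## 5 Additive Noise on Fixed Features

Theorem 1 quantifies over feature maps. For additive noise this is unnecessary, because translating the features only translates the output.

Let $\mathcal X$ be a finite abelian group and let $M$ output $x+Z$, where $Z$ has an arbitrary distribution on $\mathcal X^n$. This includes bit flips with any correlations across bits and nodes. Write the probability mass function of $Z$ as $a^2$ with $a\geq 0$, and let $a_R$ be the Efron-Stein components of $a$ under the uniform distribution. Put $\pi(R)=\sum_z a_R(z)^2$, and let $Z^R$ have mass function $a_R^2/\pi(R)$.

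The coordinates of $Z^R$ outside $R$ are uniform and independent of the rest. Therefore $x+Z^R$ can be sampled from $x_R$ alone.

**Theorem 2 (Additive noise).** *For every $S$ and $x$,*
$$\Delta(S)\le\max_{x'\in B_S(x)}\mathrm{TV}(x+Z,\;x'+Z).$$
*Suppose further that the features $x_i\sim\nu_i$ are independent, with $|\nu_i[\chi]|^2\le\kappa$ for every nontrivial character $\chi$ of $\mathcal X$. Then, over the randomness of $x$, $R\sim\pi$ and the noise,*
$$\mathrm{TV}\big(x+Z,\;x+Z^R\big)\le\sqrt{2\kappa\,\mathbb E_\pi|R|}.$$
*This rate is optimal up to a constant factor.*

Proof in Appendix C. The simulation does not depend on the $\nu_i$, so independence is needed only conditionally on the labels or other latent variables. Interception then reproduces the expected vote gap of any base classifier up to twice this error. Its $\Delta$ is at most the quantity used by a total-variation certificate for $Z$.

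As an example, take a binary contextual block model. Each node's features are its class prototype in $\{0,1\}^d$, with every bit flipped independently with probability $(1-\gamma/\sqrt d)/2$. Then $\kappa=\gamma^2/d$. The error vanishes once $d$ is large compared with $\gamma^2$ times the expected number of *heard* nodes, whatever the size of the graph. This holds even if the noise was designed with knowledge of the prototypes.

## 6 Discussion

Proofs for this section are in Appendix D.

**A ceiling for all schemes.** The bounded radius observed by Scholten et al. cannot be removed by changing the noise.

**Corollary 1.** *Let $P_0,P_1$ be distributions on contents, and let $\mathcal T$ require class $c$ on the support of $P_c$ against all $|S|\le\rho$. Let $\tau_j$ be the largest total variation distance between the marginals of $P_0$ and $P_1$ on $j$ nodes. Under the hypothesis of Theorem 1,*
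$$\mu\le\varepsilon+\max_{0\le j\le n}\Big[(1+\tau_j)\big(1-j/n\big)^\rho-1\Big].$$

If fewer than $m$ nodes carry no information about the class, any margin above $\varepsilon$ therefore forces $\rho<(n/m)\ln2$.

This can be far below the true robustness. Let $n$ be even. Let $s$ list the values of a polynomial of degree at most $n/2$ at $n$ distinct nonzero points of a finite field, and let its constant term $c\in\{0,1\}$ be the class. Contents of different classes differ on at least $n/2$ nodes, so the class survives any attack on fewer than $n/4$ nodes. But $\tau_j=0$ for $j\le n/2$. No family of schemes covered by Theorem 1 certifies even one node with margin above $\varepsilon$.

**Derandomization.** Random evaluation is never necessary for these guarantees.

**Corollary 2.** *Under the hypothesis of Theorem 1, there are $O\big((n\log(2|\Sigma|)+\log C)/\varepsilon^2\big)$ deterministic classifiers, each reading the contents of a fixed set of nodes, whose uniform vote has $\operatorname{mar}_{\rm samp}\ge\mu-2\varepsilon$ on $\mathcal T$.*

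**Correlated masks are necessary.** Theorem 1 fails if $\pi$ is restricted to independent edge deletion and node ablation with common probabilities.

**Proposition 2.** *Let the target be the featureless center of a star whose $n$ leaves are split into blocks of size $t\ge1+\log_2n$. Contents are bits, and an input has class $c$ if every block has parity $c$. Hearing one uniformly random block certifies every radius $\rho<n/(2t)$. No choice of deletion probability, ablation probability and base classifier in the independent scheme has positive margin at radius $1$ on all inputs.*

**Limitations.** Some restriction on what the smoothing knows is unavoidable. A kernel that contains $g$ can decode the polynomial above and output its class, which certifies the true radius. Theorem 1 therefore does not cover smoothing applied after a learned encoder as expressive as $\mathcal G$. It also does not cover white-box verification or voting rules other than the majority vote. Theorem 2 gives nothing for very sparse features, whose Fourier coefficients are close to one. Finally, these are results about what can be certified. We do not claim that the simulating classifier is efficient or is itself a small GNN.

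## 7 Related Work

**Certificates for sparse attacks.** Levine and Feizi (2020) introduced randomized ablation. Scholten et al. (2022) made it aware of message passing, and Lai et al. (2024) extended this reasoning to collective certificates against node injection. Lee et al. (2019) and Bojchevski et al. (2020) derived tight Neyman-Pearson certificates for discrete noise. Hierarchical smoothing (Scholten et al., 2023) interpolates between noise and ablation. Jia et al. (2022) showed that their ablation certificate is essentially tight for the ablation distribution. These works analyze particular distributions, whereas Theorem 1 optimizes over all of them. Corollary 2 shows that deterministic subset ensembles, in the spirit of Levine and Feizi (2021), are equally general.

**Limits of smoothing.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) bound the $\ell_p$ radii certifiable with additive noise. Súkeník et al. (2022) identify obstacles to input-dependent Gaussian noise. Our theorem concerns arbitrary kernels and identifies an optimal class of schemes task by task. For independent noise, comparisons with erasure channels are classical (Polyanskiy and Wu, 2017). They use a product or network structure and compare information measures, and do not give our comparison of certificates.

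**Techniques.** The square-root embedding of a kernel is a standard tool of information complexity (Jayram, 2009). Reading off accessed coordinates from the support of an orthogonal expansion resembles Zhandry's (2019) compressed oracles. The principle that information about a random table can be replaced by a few fully revealed entries underlies presampling (Unruh, 2007; Coretti et al., 2018) and lifting theorems (Göös et al., 2017). Our argument additionally ties the revealed set to the sensitivity of the kernel, for every $S$ and with constant one.

## 8 Conclusion

Against adversaries that rewrite entire nodes, message interception is as strong as any smoothing scheme that works across rich feature maps. Stronger certificates in this setting must come from better interception distributions, from other voting rules, or from a defense that knows what the features mean. It remains open whether correlated additive noise can substantially beat interception on low-entropy features.

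## A Proof of Lemma 1 (Section 3)

Restrict each $\Omega_i$ to the support of $\lambda_i$. We may assume $\kappa\le1$, since Jensen's inequality shows that $\mathbb E\nu_i=\lambda_i$ already implies $1$-diffuseness.

Consider the positive semidefinite form $k_i(u,u')=\mathbb E\,\nu_i[u]\,\nu_i[u']$ on $L^2(\lambda_i)$. Since $k_i(1,u)=\lambda_i[u]$, it has an orthonormal eigenbasis $e_{i,0}=1,e_{i,1},\dots$. Its eigenvalues are $\beta_{i,0}=1$ and $\beta_{i,j}\in[0,\kappa]$ for $j\ge1$. We have
$$\mathbb E\langle E_i^\nu u,u'\rangle_{\nu_i}=k_i(u,u'),\qquad \mathbb E\langle(I-E^\nu_i)u,u'\rangle_{\nu_i}=\langle u,u'\rangle_{\lambda_i}-k_i(u,u').$$
By independence, the product basis $e_\alpha=\prod_ie_{i,\alpha_i}$ satisfies
$$\mathbb E\langle\Pi^\nu_Re_\alpha,e_{\alpha'}\rangle_\nu=\mathbf 1_{\alpha=\alpha'}\prod_{i\in R}(1-\beta_{i,\alpha_i})\prod_{i\notin R}\beta_{i,\alpha_i}.$$
The function $\psi_R(\cdot,y)$ is the part of $\psi(\cdot,y)$ spanned by the $e_\alpha$ with $\{i:\alpha_i\ne0\}=R$. Consequently
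$$\mathbb E\int\langle\Pi_R^\nu\psi,\psi_R\rangle_\nu\ \ge\ (1-\kappa)^{|R|}\pi(R)\ \ge\ (1-\kappa|R|)\,\pi(R).$$

Since $\mathbb E\nu=\lambda$, we also have
$$\mathbb E\sum_R\int p=\mathbb E\int\|\psi\|_\nu^2=1,\qquad\mathbb E\sum_R\int\tilde p=\sum_R\pi(R)=1.$$
Expanding the square gives
$$\mathbb E\sum_R\int\big(\sqrt p-\sqrt{\tilde p}\big)^2\le\mathbb E\sum_R\int\|\Pi_R^\nu\psi-\psi_R\|_\nu^2\le2\kappa\,\mathbb E_\pi|R|.$$
The lemma follows from Cauchy-Schwarz applied to $|p-\tilde p|=|\sqrt p-\sqrt{\tilde p}|\,(\sqrt p+\sqrt{\tilde p})$. $\square$

## B Proof of Theorem 1 (Section 4)

If $\mu\le\varepsilon$, hearing nothing and voting uniformly has margin $0$ and suffices. So assume $\mu>\varepsilon$, and set
$$\eta=\lceil20/\varepsilon\rceil^{-1},\qquad L=2/\eta^3,\qquad K=nL/\eta^2,\qquad J=(B+1)/\eta.$$
Then $N=Jn|\Sigma|K^2$. Let $\lambda_0$ witness that $\mathcal G$ is $N$-rich.

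### B.1 Selecting one kernel

A *bundle* is an element of $\mathcal X^K$. A *codebook* $\theta$ contains a list $\theta_i(\sigma)$ of $K$ bundles for each node $i$ and content $\sigma$. In a random codebook, all $n|\Sigma|K^2$ feature vectors are independent draws from $\lambda_0$.

Say that $M$ *serves* $\theta$ if $M$ solves $\mathcal T$ under some $g$ that maps every vector in $\theta_i(\sigma)$ to $\sigma$, for all $i$ and $\sigma$. Let $u(M)$ be the probability that $M$ serves a random codebook.

Draw $J$ independent codebooks. With probability at least $1/2$, a single $g\in\mathcal G$ is consistent with all of them, and then a single $M\in\mathcal M$ serves all of them. Hence $\sum_Mu(M)^J\ge1/2$, so some $M$ has
$$u(M)\ge2^{-(B+1)/J}\ge1-\eta.$$
Fix this $M$. For each served $\theta$, fix a corresponding base classifier $h^\theta$. For the other codebooks choose $h^\theta$ arbitrarily.

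### B.2 The interception scheme

For a tuple $b=(b_1,\dots,b_n)$ of bundles, write $x\sim b$ when each $x_i$ is a uniformly chosen entry of $b_i$, independently across nodes. Define the averaged kernel
$$M^*(y\mid b)=\mathbb E_{x\sim b}\,M(y\mid x).$$
Apply Definition 2 to $M^*$, with $\lambda_i=\lambda_0^{\otimes K}$, to obtain $\psi$, $\psi_R$ and $\pi$. Given $(R,s_R)$, the classifier $f$ proceeds as follows.

1. Draw $(b_R,y)$ with density $\psi_R(b_R,y)^2/\pi(R)$, relative to $\bigotimes_{i\in R}\lambda_i$ and the measure on $\mathcal Y$.
2. Draw a random codebook $\theta$. For each $i\in R$, replace a uniformly chosen bundle of $\theta_i(s_i)$ by $b_i$.
3. Vote according to $h^\theta(y)$.

Fix $s$, and let $\nu_i$ be the empirical distribution of the $K$ bundles in $\theta_i(s_i)$. For a random codebook, the $\nu_i$ are independent and $1/K$-diffuse.

Inserting a $\lambda_i$-distributed bundle at a random position of a random list gives the same joint law as drawing the list first and then picking one of its bundles. So the triple $(R,\theta,y)$ produced above has density
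$$\mathbb E_{b\sim\nu}\,\psi_R(b_R,y)^2=\tilde p(R,y)$$
relative to the law of a random codebook and the measure on $\mathcal Y$. By Lemma 1 and $|R|\le n$,
$$\mathbb E_\theta\sum_R\int|p-\tilde p|\le2\sqrt{2n/K}\le2\eta.\tag{3}$$

From now on, fix $(s,c,S)\in\mathcal T$ and $c'\ne c$, and write $\varphi^\theta=h^\theta_c-h^\theta_{c'}\in[-1,1]$. Let $\theta$ be a random codebook, $b\sim\nu$ and $x\sim b$. Marginally, $b\sim\lambda$ and $x\sim\lambda_0^{\otimes n}$. Whenever $\theta$ is served, $(M,h^\theta)$ has the assumed certificate at $x$.

### B.3 Removing weak leakage

For an input $z$, let $\bar M(y\mid z)$ be the average of $M(y\mid z)$ over $z_S\sim\lambda_0^{\otimes S}$. It depends only on the remaining coordinates $z_{-S}$. Define the outputs that expose $z_S$, and their probability, by
$$A(z)=\{y:M(y\mid z)>L\,\bar M(y\mid z)\},\qquad\delta(z)=M(A(z)\mid z).$$
Then $\bar M(A(z)\mid z)\le1/L$.

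Let $x'$ be obtained from $x$ by replacing $x_S$ with fresh draws from $\lambda_0$. Given $x_{-S}$, the inputs $x$ and $x'$ are independent and identically distributed. Hence
$$\mathbb E\,M(A(x')\mid x)\le1/L,\qquad\mathbb E\,M(A(x)\mid x')\le1/L.\tag{4}$$

Let $W(y\mid z)=M(y\mid z)\mathbf 1_{y\notin A(z)}$, and let $\bar W$ be its average over $z_S$. Put $Q(y\mid b)=\mathbb E_{x\sim b}\bar W(y\mid x)$, which depends only on $b_{-S}$. We claim that
$$\mathbb E\int\big(Q(y\mid b)-M^*(y\mid b)\big)_+\le\eta.\tag{5}$$

To see this, fix $y$ and $x_{-S}$. Consider the average of $W(y\mid x)$ over the $K^{|S|}$ ways to pick $x_S$ from the random bundles $b_S$. Its mean is $\bar W$. Two terms are independent unless they use the same position in some bundle, which happens for at most a fraction $n/K$ of ordered pairs. Each covariance is at most $\mathbb EW^2\le L\bar M^2$, because $W\le L\bar M$ and $\bar W\le\bar M$. So the expected absolute deviation from $\bar W$ is at most $\sqrt{nL/K}\,\bar M=\eta\bar M$. Now average over $x_{-S}$, integrate over $y$ and use $M\ge W$. This proves (5).

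Suppose $b'$ agrees with $b$ outside $S$ and also has marginal law $\lambda$. Pointwise in $y$,
$$\psi(b,y)\psi(b',y)\ \ge\ \min\{M^*(y\mid b),M^*(y\mid b')\}\ \ge\ Q(y\mid b)-r(y),\tag{6}$$
where $r(y)=(Q(y\mid b)-M^*(y\mid b))_++(Q(y\mid b')-M^*(y\mid b'))_+$. By (5), $\mathbb E\int r\le2\eta$.

### B.4 Sample certificates

The margin of our scheme against $c'$ is
$$m_{\rm samp}=\mathbb E_\theta\sum_{R\cap S=\emptyset}\int(1+\varphi^\theta)\,\tilde p(R,\cdot)-1.$$
By (3), replacing $\tilde p$ with $p$ changes this by at most $4\eta$. Next apply (1) under $\nu$, and then (6). Since $0\le1+\varphi^\theta\le2$, we obtain
$$m_{\rm samp}\ \ge\ \mathbb E\int(1+\varphi^\theta)\,Q(\cdot\mid b)-1-8\eta\ =\ \mathbb E\,V-8\eta,$$
where
$$V=\int(1+\varphi^\theta)\,W(\cdot\mid x')-1.$$

Let $h'$ vote $c'$ on $A(x')$ and agree with $h^\theta$ elsewhere. Then $V=\operatorname{gap}_{c,c'}(h',x')$.

By (4) and Markov's inequality, $M(A(x')\mid x)\le\eta$ except with probability $1/(L\eta)\le\eta$. If this holds and $\theta$ is served, the sample certificate at $x$ applies to $h'$ and gives $V\ge\mu$. In all cases $V\ge-1$, and $\mu\le1$. Therefore $\mathbb EV\ge\mu-4\eta$, and
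$$m_{\rm samp}\ge\mu-12\eta\ge\mu-\varepsilon.$$

### B.5 Probability certificates

Let $G=\operatorname{gap}_{c,c'}(h^\theta,x)$. By (3), the vote gap of our scheme is at least $\mathbb EG-2\eta$. By (1) under $\lambda$ and by (6),
$$1-\Delta(S)\ \ge\ \mathbb E\int Q-2\eta\ =\ 1-\mathbb E\,\delta(x)-2\eta.$$
So its margin against $c'$ satisfies
$$m_{\rm prob}\ge\mathbb E\,[G-2\delta(x)]-6\eta.\tag{7}$$

Draw $1/\eta$ copies of $x'$, independently given $x$. Consider the event that all of the following hold:

- $\theta$ is served;
- every copy satisfies $M(A(x')\mid x)\le\eta$ and $M(A(x)\mid x')\le\eta$;
- some copy satisfies $\delta(x')\ge\delta(x)$.

The first condition fails with probability at most $\eta$. The second fails with probability at most $2/(L\eta^2)=\eta$, by (4). The third fails with probability at most $\eta$, because $x$ and the copies are exchangeable.

On this event we show that $G-2\delta(x)\ge\mu-2\eta$. Fix a copy with $\delta'=\delta(x')\ge\delta=\delta(x)$. Let $q$ be the vector of class probabilities of $h^\theta$ at $x$, and let $\mathbf e_c$ be the point mass on class $c$. Put
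$$w=\min(\delta,q_c),\qquad \tilde q=\frac{q-w\,\mathbf e_c}{1-w},\qquad t=\tilde q_c-\tilde q_{c'},$$
with $\tilde q=\mathbf e_{c'}$ if $w=1$.

Define a classifier $h''$ as follows. On $A(x)$ it votes $c$ with probability $w/\delta$ (read as $0$ if $\delta=0$). In all other cases it votes according to $\tilde q$. Its class probabilities at $x$ are exactly $q$.

Let $h'$ vote $c'$ on $A(x')$ and agree with $h''$ elsewhere. Its class probabilities at $x$ are within $\eta$ of $q$, so the probability certificate applies to it. Since $M(A(x)\mid x')\le\eta$,
$$\mu\le\operatorname{gap}_{c,c'}(h',x')\le(1-\delta')\,t-\delta'+2\eta.$$
As $\mu>2\eta$, this forces $t>0$. Hence $\tilde q_c>0$, so $w=\delta$ and $(1-\delta)t=G-\delta$. Using $\delta'\ge\delta$,
$$\mu-2\eta\le(1-\delta)\,t-\delta=G-2\delta.$$

Outside the event, which has probability at most $3\eta$, we still have $G-2\delta\ge-3$. Thus $\mathbb E[G-2\delta(x)]\ge\mu-14\eta$, and (7) gives
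$$m_{\rm prob}\ge\mu-20\eta\ge\mu-\varepsilon.$$

The scheme $(\pi,f)$ does not depend on the choice of $(s,c,S)$ or $c'$, so both parts follow. $\square$

## C Proof of Theorem 2 (Section 5)

Apply Definition 2 with uniform $\lambda$ and counting measure on $\mathcal Y=\mathcal X^n$. Then $\psi(x,y)=a(y-x)$ and $\psi_R(x,y)=a_R(y-x)$, so the two definitions of $\pi$ agree. The first claim follows from (2), because $\mathrm{TV}(x+Z,x'+Z)$ depends only on $x'-x$.

For the second claim, translate each $\nu_i$ by an independent uniform $r_i\in\mathcal X$. The translate $\nu_i^{r_i}$ has the uniform distribution as its mean. For mean-zero $u$, Parseval's identity gives
$$\mathbb E_{r_i}\big(\nu_i^{r_i}[u]\big)^2=\sum_{\chi\ne1}|\hat u(\chi)|^2\,|\nu_i[\chi]|^2\le\kappa\,\lambda_i[u^2].$$
So Lemma 1 applies to the translates. Here $\sum_Rp(R,\cdot)$ is the law of $x+r+Z$ given $r$, and $\sum_R\tilde p(R,\cdot)$ is the law of $x+r+Z^R$ given $r$. Their total variation distance does not depend on $r$. It therefore equals its average, which is at most $\sqrt{2\kappa\,\mathbb E_\pi|R|}$.

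For sharpness, take the multiplicative group $\{\pm1\}$. Let the coordinates of $Z$ be independent with mean $\beta$, and let the features have mean $\sqrt\kappa$. Each $a_R^2$ is constant, so the simulated output is uniform. The true output has independent coordinates of mean $\beta\sqrt\kappa$, so its distance from uniform is $\Omega(\min\{1,\beta\sqrt{\kappa n}\})$. By (2),
$$\mathbb E_\pi|R|=\tfrac n2\big(1-\sqrt{1-\beta^2}\big)=\Theta(n\beta^2).\qquad\square$$

## D Proofs of Section 6

Throughout we use $\operatorname{mar}_{\rm samp}\ge\operatorname{mar}_{\rm prob}$. We also use that the sample margin against $c'$ is the expectation of
$$(1+f_c-f_{c'})\,\mathbf 1_{R\cap S=\emptyset}-1\ \in\ [-1,1].\tag{8}$$

*Proof of Corollary 1.* Take the interception scheme given by Theorem 1. Draw $c\in\{0,1\}$ uniformly and $s\sim P_c$, and put $c'=1-c$. Independently, let $S$ consist of $\rho$ uniform draws from $[n]$.

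Condition on a set $R$ of size $j$. The mean of $f_c-f_{c'}$ is at most $\tau_j$, and $S$ misses $R$ with probability $(1-j/n)^\rho$. So the conditional mean of (8) is at most $(1+\tau_j)(1-j/n)^\rho-1$. Its overall mean is at least $\mu-\varepsilon$. $\square$

*Proof of Corollary 2.* Take the scheme given by Theorem 1. Draw $T$ independent copies of $R$, together with the internal randomness of $f$. There are at most $(2|\Sigma|)^nC^2$ tuples $(s,c,S,c')$. For each, Hoeffding's inequality shows that the empirical mean of (8) falls more than $\varepsilon$ below its expectation with probability at most $e^{-T\varepsilon^2/2}$. For $T$ of the stated order, the union bound is below one. $\square$

*Proof of Proposition 2.* One random block always reveals the class, and it has $\Delta(S)\le|S|t/n$. This gives the first claim.

The independent scheme hears each leaf independently with a common probability $q$. Let $S$ be a single leaf. If $q\ge1/2$, the mean of (8) is at most $1-2q\le0$.

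If $q<1/2$, draw the class uniformly and the contents uniformly within that class. Unless an entire block is heard, the observation is independent of the class. The mean of (8) is therefore at most $(n/t)q^t-q$. This is nonpositive because $q^{t-1}\le1/n$. $\square$
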